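# Rate-optimal estimation of small ruin probabilities and related penalty functions in the compound Poisson model

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how accurately a ruin probability can be estimated in *relative* error, on a range $[0,u]$ of initial capitals, from the claims of a compound Poisson model observed up to time $T$. For every continuous claim distribution with a positive safety loading, and for all $u$ and $T$, the local minimax rate is given, up to absolute constants, by the expected supremum of an explicit Gaussian process, capped at one. The plug-in estimator attains this rate. The same holds for undiscounted Gerber–Shiu functions whose penalty is integrable and non-decreasing in the deficit, and for the Laplace transform of the ruin time at $\delta>0$ when $\delta T$ is large. We deduce the exact range of capitals on which estimation is possible under Cramér's condition and for subexponential ladder heights. The main tool is a linearization inequality for renewal equations whose constants do not depend on the equation.

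**MSC2020 subject classifications:** Primary 62G05, 62P05; secondary 62C20, 60K05.

**Keywords and phrases:** ruin probability, Gerber–Shiu function, relative error, local minimax rate, renewal equation.

## 1. Introduction

### 1.1. The statistical problem

The reserve of an insurer with initial capital $v\ge0$ and premium rate $c>0$ is modelled by
$$U_t=v+ct-\sum_{i=1}^{N_t}X_i .$$
Here $(N_t)$ is a Poisson process of rate $\lambda>0$, independent of the i.i.d. positive claims $X_i$. Let $\nu:=\lambda\,\mathbb P[X_1\in\cdot\,]$ and let $\tau$ be the first time at which $U_t<0$. Given a discount rate $\delta\ge0$ and a penalty $w\ge0$, the function of Gerber and Shiu (1998) is
$$\phi(v):=\mathbb E\big[e^{-\delta\tau}w(U_{\tau-},|U_\tau|)\mathbf 1_{\tau<\infty}\big].$$

**Assumption 1.** The measure $\nu$ has no atom, and $\theta:=c^{-1}\int y\,\nu(dy)<1$.

**Observations and goal.** The claims that occur during $[0,T]$ are observed. The quantities $c,\delta,w$ are known and $\nu$ is not. For a set $S$ of capitals, we judge an estimator $\tilde\phi$ by
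$$\ell_S(\tilde\phi,\phi):=\sup_{v\in S}\left|\frac{\tilde\phi(v)}{\phi(v)}-1\right| .$$
We look for the best possible order of this error on $S=[0,u]$, as a function of $u$, $T$ and the model.

**Assumption 2.** One of the following holds.

- **(a)** $\delta=0$, each function $w(x,\cdot)$ is non-decreasing, and $0<\int\!\int_0^y w(x,y-x)\,dx\,\nu(dy)<\infty$.
- **(b)** $\delta>0$, $w=1$ and $\delta T\ge1$.

Case (a) includes the ruin probability and, when they are finite, the moments of the deficit and of the claim causing ruin. Case (b) is the Laplace transform of $\tau$.

Nonparametric estimators of the ruin probability were studied for a fixed model by Frees (1986), Hipp (1989), Pitts (1994) and Politis (2003). Zhang and Su (2018) estimated $\phi$ by Laguerre series. Dussap (2022), whose paper is our starting point, obtained the rate $1/T$ for the integrated squared error, under moment and regularity conditions and with a known bound $\theta_0<1$ on $\theta$. A bound on the absolute error does not distinguish $\phi(v)$ from zero once $\phi(v)\ll T^{-1/2}$. Yet capital is chosen precisely to make ruin unlikely.

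Less is known about relative error. The Lundberg exponent $\gamma$ can be estimated at rate $T^{-1/2}$ when $\mathbb E[e^{2\gamma X}]<\infty$ (Grandell, 1979; Pitts, Grübel and Embrechts, 1996), which points to the range $u=o(\sqrt T)$ for such claims. Henkes, van Parys and Zwart (2026) show that plug-in capitals proportional to the sample size miss their target ruin exponent. For i.i.d. sums, Wood (2000) describes the failure of the bootstrap in heavy tails. Huang, Lam and Liu (2024) analyse the effect of truncating the law of the summands, and derive heuristic sample size requirements for light and heavy tails. We know of no matching upper and lower bounds for $\ell_{[0,u]}$.

We prove such bounds under Assumptions 1 and 2 alone. They are non-asymptotic and their constants are absolute. Hence they cover light and heavy tails, infinite variance, and safety loadings that vanish as $T$ grows. A single quantity $\mathcal E$ decides whether estimation is possible, and gives the rate when it is.

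The difficulty is that $\phi(u)$ is an infinite series of convolution powers, in which the number of factors that matter may grow with $u$ and $1/(1-\theta)$. We show that the first-order term of a perturbation, together with a diagonal term, controls the whole series.

**Outline of the paper.** Section 2 gives the linearization inequality and the upper bound, and Section 3 the lower bound. Section 4 computes the rate. Section 5 concludes, and Section 6 contains the proofs.

### 1.2. Notations and preliminaries on the Gerber–Shiu function

- $\nu(F):=\int F\,d\nu$ and $\bar\nu(y):=\nu((y,\infty))$. In expressions such as $\nu(e^{\gamma y})$, $y$ is the integration variable.
- $x\lesssim y$ means $x\le Cy$, and $x\asymp y$ means $x\lesssim y\lesssim x$. These constants, and those in $O(\cdot)$, are absolute unless stated otherwise.
- A level $u\ge0$ is fixed. We write $\|\cdot\|$ for the supremum norm on $[0,u]$ and the associated operator norm, and $\ell:=\ell_{[0,u]}$.
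- Dots denote derivatives. Primes refer to a second model.

For $r\ge0$ and $y>0$, put $f_r(y):=1-e^{-ry}$ and
$$g^r_y(x):=\frac1c e^{-r(y-x)}\mathbf 1_{x<y},\qquad h^r_y(v):=\frac1c\int_0^{(y-v)_+}e^{-rz}w(v+z,y-v-z)\,dz .$$
For a finite measure $\nu'$, let $\Phi[\nu',r]$ be the locally bounded solution on $\mathbb R_+$ of
$$\Phi=\Phi*\int g_y^r\,\nu'(dy)+\int h^r_y\,\nu'(dy).$$
It exists and is unique whenever the last term is bounded, whatever the mass of the kernel.

Let $\kappa(r):=cr-\nu(f_r)$. Set $\rho:=0$ if $\delta=0$, and otherwise let $\rho$ be the positive solution of $\kappa(\rho)=\delta$. We omit the index $r$ when $r=\rho$, and we put $g:=\int g_y\,\nu(dy)$ and $h:=\int h_y\,\nu(dy)$.

**Theorem 1.1** (Gerber and Shiu, 1998). *Under Assumptions 1 and 2, $\phi=\Phi[\nu,\rho]=R*h$, where $R:=\sum_{n\ge0}g^{*n}$.*

Both $g$ and $h$ are bounded below near $0$, so $\phi$ is bounded below on $[0,u]$. If $w=1$, then $h(v)=\int_v^\infty g$. In that case $\phi(v)=\mathbb P[M>v]$, where $M$ is a compound geometric variable with law $(1-\int g)R$, and we extend $\phi$ by $1$ on $(-\infty,0)$.

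## 2. The plug-in estimator

Let $\hat\nu$ put mass $1/T$ on each observed claim, and define $\hat\rho$ from $\hat\nu$ as $\rho$ is defined from $\nu$. We study
$$\hat\phi:=\Phi[\hat\nu,\hat\rho].$$
This estimator follows the plug-in principle of Hipp (1989) and Pitts (1994), and has no tuning parameter.

Our first result is deterministic. Let $H$ be the convex function equal to $x^2$ for $|x|\le1$ and to $2|x|-1$ otherwise.

**Theorem 2.1.** *Let $g$, $h$, $g'=(1+p)g$ and $h'=(1+q)h$ be any bounded non-negative functions on $[0,u]$. Let $\phi=\phi*g+h$ and $\phi'=\phi'*g'+h'$ be the bounded solutions, and assume $\inf_{[0,u]}\phi>0$. With $R=\sum_n g^{*n}$, set*
$$\mathcal L[p,q]:=\frac{R*\big((pg)*\phi+qh\big)}{\phi},\qquad \Lambda:=\mathcal L[p,q],\qquad Q:=\|\mathcal L[H(p),H(q)]\| .$$
*Then $D:=\phi'/\phi-1$ satisfies*
$$\|D-\Lambda\|\le\big(2\|\Lambda\|+3Q+6\sqrt Q\big)\|D\| .$$

This plays the role of the $L^2$ bound in Dussap (2022, Proposition 2.1), but it contains no factor $1/(1-\theta)$. Moreover, $\Lambda$ involves $p$ and $q$ with their signs, so the cancellations in the sampling noise are preserved.

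The first-order effect on $\log\phi(v)$ of claims of size $y$, with $\rho$ held fixed, is
$$I_v(y):=\frac{R*(g_y*\phi+h_y)(v)}{\phi(v)} .$$
This function is non-negative, $\nu$-integrable and non-decreasing in $y$. Monotonicity is clear in case (a). When $w=1$ it follows from
$$I_v(y)=\frac1c\int_0^ye^{-\rho z}m_v(y-z)\,dz,\qquad m_v(x):=\int_{[0,v]}\frac{\phi(v-s-x)}{\phi(v)}R(ds),\tag{1}$$
because $m_v$ is non-decreasing.

Call $t(y):=T\bar\nu(y)$ the *rank* of $y$. It is the expected number of observed claims above $y$. Each cell $C_k:=\{y:k-1\le t(y)<k\}$ receives one claim on average, except that the last one may receive less.

**Definition 2.2.** Let $\|F\|_T^2:=\sum_{k\ge1}\nu(F\mathbf 1_{C_k})^2$, and let $(\xi_k)$ be i.i.d. standard Gaussian variables. We set
$$\varepsilon(v):=\|I_v\|_T,\qquad \mathcal E(S):=\mathbb E\sup_{v\in S}\Big|\sum_{k\ge1}\xi_k\,\nu(I_v\mathbf 1_{C_k})\Big|,\qquad \mathcal E:=\mathcal E([0,u]).$$

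Clearly $\sup_S\varepsilon\lesssim\mathcal E(S)$. For $F\ge0$, the Cauchy–Schwarz inequality gives
$$\frac{\nu(F)}{\sqrt{\lceil\lambda T\rceil}}\le\|F\|_T\le\nu(F)\wedge\sqrt{\nu(F^2)/T}.\tag{2}$$

To compare estimators we use a small neighbourhood of $\nu$. Let $\mathcal V$ be the set of measures $\nu'=(1+\eta)\nu$ such that
$$|\eta|\le\tfrac12(1\vee t)^{-1/3},\qquad\theta'<1,\qquad\ell(\phi',\phi)\le\mathcal E,$$
and, in case (b), $|\rho'/\rho-1|\le(\delta T)^{-1/2}$. Here $\theta',\rho',\phi'$ are those of the model $\nu'$. The set $\mathcal V$ contains $\nu$.

**Theorem 2.3.** *Under Assumptions 1 and 2, for all $\nu'\in\mathcal V$ and $x\in(0,1]$,*
$$\mathbb P_{\nu'}\big[\ell(\hat\phi,\phi')>x\big]\lesssim\frac{\mathcal E}{x}+\frac1{\delta T},$$
*where the last term is absent in case (a).*

## 3. The lower bound

The next theorem holds around every single model, even for estimators that know the centre $\nu$ of the neighbourhood.

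**Theorem 3.1.** *There is an absolute constant $c_0>0$ such that, under Assumptions 1 and 2, for every non-empty compact set $S\subseteq[0,u]$ and every estimator $\tilde\phi$,*
$$\sup_{\nu'\in\mathcal V}\mathbb P_{\nu'}\left[\ell_S(\tilde\phi,\phi')>c_0\frac{\mathcal E(S)^2}{\mathcal E+\mathcal E^2}\right]\ge c_0 .$$

For $S=[0,u]$ the threshold is of order $1\wedge\mathcal E$, which matches Theorem 2.3. When $\varepsilon(u)\asymp\mathcal E$, the choice $S=\{u\}$ gives the same lower bound for the single number $\phi(u)$. The two theorems immediately give the following criterion.

**Corollary 3.2.** *Consider any sequence of parameters $(\nu,c,\delta,w,u,T)$ satisfying Assumptions 1 and 2, with $\delta T\to\infty$ in case (b). There are estimators whose relative error on $[0,u]$ tends to zero in probability, uniformly over $\mathcal V$, if and only if $\mathcal E\to0$. In that case $\hat\phi$ is such an estimator, its error is $O_{\mathbb P}(\mathcal E)$ uniformly over $\mathcal V$, and no estimator has error $o_{\mathbb P}(\mathcal E)$ uniformly over $\mathcal V$.*

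When $\mathcal E\to0$ we say that $\phi$ is *estimable* on $[0,u]$.

## 4. Convergence rates

In this section $w=1$ and Assumption 1 holds.

### 4.1. Arbitrary claims

**Theorem 4.1.** *If $\delta=0$, then*
$$\big(1-\phi(u)\big)\frac{\|y\|_T}{c(1-\theta)}\le\varepsilon(u)\lesssim\mathcal E\lesssim\frac{1-\phi(u)}{\phi(u)}\,\frac{\|y\|_T}{c(1-\theta)} .$$

This gives the exact dependence on the claim distribution and on the safety loading, as long as $\phi(u)$ stays away from zero. For smaller probabilities the answer depends on the tail.

### 4.2. Light tails

**Theorem 4.2.** *Let $\delta\ge0$. Assume that some $\gamma>0$ satisfies $\nu(e^{\gamma y}-1)=c\gamma+\delta$ and $\nu(ye^{\gamma y})<\infty$. Put $r_T:=\|e^{\gamma y}\|_T$. The following statements hold for $T\ge1$, with constants depending on $(\nu,c,\delta)$.*

1. *We have $\mathcal E\lesssim(1+u)r_T$. If $u=u_T\to\infty$, then $\mathcal E\to0$ if and only if $u_Tr_T\to0$.*
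2. *If $\nu(e^{2\gamma y})<\infty$, then $\varepsilon(u)\asymp\mathcal E\asymp(1+u)/\sqrt T$.*
3. *If $\nu(e^{2\gamma y})<\infty$ and $\delta=0$, the conclusion of point 2 holds uniformly over all premium rates in $(\nu(y),c]$.*

Under the condition of point 2, ruin probabilities as small as $e^{-o(\sqrt T)}$ can therefore be estimated. Point 3 shows that the rate does not deteriorate as $\theta\uparrow1$.

**Example 4.3** (the exponential case). For exponential claims and $\delta=0$, we have $\gamma=(1-\theta)/\mathbb E[X]$, so $e^{\gamma y}=(\lambda T/t(y))^{1-\theta}$. Hence
$$r_T^2\asymp T^{-2\theta}\sum_{k\le\lceil\lambda T\rceil}k^{-2(1-\theta)} .$$
The ruin probability is thus estimable on $[0,u_T]$ if and only if
$$u_T=\begin{cases}o(\sqrt T)&\text{when }\theta>1/2,\\ o(\sqrt{T/\log T})&\text{when }\theta=1/2,\\ o(T^\theta)&\text{when }\theta<1/2.\end{cases}$$

### 4.3. Heavy tails

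**Theorem 4.4.** *Let $\delta\ge0$ and assume that the ladder height law, with density $g/\int g$, is subexponential. With constants depending on $(\nu,c,\delta)$, for all $u$ and $T$,*
$$\varepsilon(u)\asymp\mathcal E\asymp\frac{\|y\mapsto h_y(u)\|_T}{h(u)}\ge\frac1{\sqrt{\lceil n\rceil}},\qquad\text{where } n:=T\bar\nu(u).$$

So the expected number $n$ of observed claims above $u$ must tend to infinity.

**Example 4.5.** For $\delta=0$ we have $h_y(u)=(y-u)_+/c$. By (2), the rate is $(1\vee n)^{-1/2}$ if the excess of a claim over $u$ has a bounded coefficient of variation. This covers lognormal claims, Weibull claims of shape less than one, and Pareto claims $\bar\nu(y)=\lambda(1+y)^{-\alpha}$ with $\alpha>2$.

A Pareto claim of rank $t<n$ has excess $(1+u)((n/t)^{1/\alpha}-1)$. For $n\ge2$, summing over the cells gives the rate $\sqrt{(\log n)/n}$ if $\alpha=2$, and $n^{-(1-1/\alpha)}$ if $1<\alpha<2$.

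For $\delta>0$ and any subexponential claim law, $h(u)\sim\bar\nu(u)/(c\rho)$ and $h_y(u)\le\mathbf 1_{y>u}/(c\rho)$. The theorem applies, and the rate is $(1\vee n)^{-1/2}$.

## 5. Conclusion

Under Assumptions 1 and 2, with $\delta T$ large in the discounted case, the plug-in estimator has a small relative error whenever any estimator has one locally uniformly. It then attains the best rate. To go beyond the ranges of Section 4, one needs assumptions that exclude the alternatives in $\mathcal V$, such as a parametric tail.

We have not identified the optimal constants. Nor do our statistical results cover a general penalty together with $\delta>0$, since the proofs use monotonicity in the claim sizes. Theorem 2.1 has no such restriction.

## 6. Proofs

### 6.1. Proof of Theorem 2.1

For bounded $F$ on $[0,u]$, let $K_pF:=\phi^{-1}\,R*(pg)*(F\phi)$. The next lemma bounds this signed operator by testing it on the constant function. Its form recalls the $T(1)$ theorem of David and Journé (1984). The proof uses the renewal path weighted by its contribution to $\phi(v)$. For the ruin probability, this is the classical conditioning on ruin (Asmussen, 1982).

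**Lemma 6.1.** *If $p$ is bounded, then $\|K_p\|\le2\|K_p1\|+4\|K_{p^2}1\|^{1/2}$.*

*Proof.* Put $a:=\|K_p1\|$ and $b:=\|K_{p^2}1\|^{1/2}$. Since $\phi=\sum_ng^{*n}*h$, the formula
$$\mathbb Q_v[\mathsf N=n,\ L_1\in dx_1,\dots,L_n\in dx_n]=\frac{h(v-\sum x_i)}{\phi(v)}\mathbf 1_{\sum x_i\le v}\prod_{i=1}^ng(x_i)\,dx_i$$
defines a probability on finite sequences. Write $\mathbb E_v$ for its expectation, $V_i:=v-L_1-\dots-L_i$ and $\Sigma_i:=p(L_1)+\dots+p(L_i)$.

On $\{\mathsf N\ge i\}$, the first $i$ steps have the symmetric density $\phi(V_i)\prod_{j\le i} g(x_j)/\phi(v)$. Given these steps, the rest of the sequence has law $\mathbb Q_{V_i}$. The form of the density and its symmetry give
$$K_pF(v)=\mathbb E_v\sum_{i\le\mathsf N}p(L_i)F(V_i)=\mathbb E_v\sum_{i\le\mathsf N}\frac{\Sigma_i}{i}F(V_i).\tag{3}$$

Condition on $\mathsf N=n$ and on the unordered steps, and let $s^2:=\sum_{i\le n}p(L_i)^2$. The order of the steps is uniform, so $\Sigma_i$ is the sum of a sample without replacement. Its mean is $i\Sigma_n/n$ and its variance is at most $is^2/n$. The conditional expectation of $\sum_i|\Sigma_i|/i$ is therefore at most
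$$|\Sigma_n|+s\sum_{i\le n}(ni)^{-1/2}\le|\Sigma_n|+2s .$$
Since $\mathbb E_v[s^2]=K_{p^2}1(v)$, we get from (3) that $\|K_p\|\le\sup_v\mathbb E_v|\Sigma_{\mathsf N}|+2b$.

On the other hand, conditioning on the first $i$ steps gives
$$\mathbb E_v[\Sigma_{\mathsf N}^2]=\mathbb E_v[s^2]+2\,\mathbb E_v\sum_{i\le\mathsf N}p(L_i)(\Sigma_{\mathsf N}-\Sigma_i)=K_{p^2}1(v)+2K_p(K_p1)(v).$$
Thus the finite number $x:=\|K_p\|$ satisfies $x\le\sqrt{b^2+2ax}+2b$. If $x>2b$, squaring yields $x^2\le(2a+4b)x$. □

*Proof of Theorem 2.1.* Subtracting the two equations gives $\phi'-\phi=R*((pg)*\phi'+qh)$, that is, $D=\Lambda+K_pD$. It remains to bound $\|K_p\|$.

Write $p=p_1+p_2$ with $p_1:=p\mathbf 1_{|p|\le1}$, and split $q$ in the same way. By positivity, each of $\|K_{p_2}\|$, $\|K_{p_1^2}1\|$ and $\|\mathcal L[p_2,q_2]\|$ is at most $Q$. Since $\mathcal L[0,1]=1$, the Cauchy–Schwarz inequality gives $\|\mathcal L[0,q_1]\|\le\sqrt Q$. Hence
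$$\|K_{p_1}1\|=\|\Lambda-\mathcal L[p_2,q_2]-\mathcal L[0,q_1]\|\le\|\Lambda\|+Q+\sqrt Q .$$
Lemma 6.1, applied to $p_1$, gives $\|K_p\|\le2\|\Lambda\|+3Q+6\sqrt Q$. □

### 6.2. Ranks and blocks

The map $t$ sends $T\nu$ to the Lebesgue measure on $[0,\lambda T]$, and it is one-to-one outside a $\nu$-null set. We may therefore identify functions of the claim size with functions of the rank. A non-decreasing function $F\ge0$ of the size can be written $F=\int\mathbf 1_{t<s}\,\pi(ds)$ for a measure $\pi$ on $(0,\lambda T]$. If $F$ is integrable and $\eta$ is bounded, then
$$\nu(\eta F)=\frac1T\int\Big(\int_0^s\eta(t)\,dt\Big)\pi(ds).\tag{4}$$

Let $\varpi(t):=(1\vee t)^{-3/5}$ and $\Omega(t):=\int_0^t\varpi$. Then $\Omega(t)=t$ for $t\le1$, and $\Omega(t)\ge t^{2/5}$ for $t\ge1$. Since $\sum k^{-6/5}<\infty$, the Cauchy–Schwarz inequality and (4) give
$$\nu(\varpi I_v)\lesssim\varepsilon(v),\qquad|\nu(\eta I_v)|\lesssim\varepsilon(v)\sup_{s>0}\frac{|\int_0^s\eta|}{\Omega(s)} .\tag{5}$$

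We group the cells into blocks $B_k:=\{(k-1)^3\le t<k^3\}$ of length $n_k:=k^3-(k-1)^3$. We have $k^2\le n_k\le3k^2$ and $n_{k+1}\le7n_k$. Let $\mathbf b(F)$ be the vector with coordinates $b_k(F):=n_k^{-1/2}\nu(F\mathbf 1_{B_k})$. Its Euclidean norm satisfies
$$|\mathbf b(F)|\le\|F\|_T,\qquad\text{and}\qquad\|F\|_T\le3|\mathbf b(F)|\ \text{ if }F\ge0\text{ is non-decreasing}.\tag{6}$$
The first inequality is Cauchy–Schwarz. For the second, bound the integral over each cell of $B_{k+1}$ by the average of the integrals over the cells of $B_k$.

**Lemma 6.2.** *Let $Z=(Z_k)$ consist either of independent uniform signs, or of independent standardized Poisson variables with parameters $n_k$. Then $\mathbb E\sup_{v\in S}|\langle Z,\mathbf b(I_v)\rangle|\lesssim\mathcal E(S)$. For signs, the reverse inequality also holds.*

*Proof.* We have $\langle Z,\mathbf b(I_v)\rangle=\nu(\dot W_ZI_v)$, where $W_Z$ is linear on each block and $W_Z(k^3)=\sum_{j\le k}\sqrt{n_j}Z_j$. Likewise, the process in Definition 2.2 is $\nu(\dot W_0I_v)$, where $W_0$ interpolates the partial sums of $(\xi_k)$ linearly.

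Let $\xi^*$ be the sequence of standardized increments of $W_0$ over the blocks. The difference $W_{\xi^*}-W_0$ vanishes on $[0,1]$. By Doob's inequality, its maximum on block $k$ has $L^{20}$ norm $O(k)$.

By Theorem A.1 there is a coupling under which $W_Z(k^3)-W_{\xi^*}(k^3)$ has $L^{20}$ norm $O(k\log(k+1))$. In the Poisson case, apply that theorem to the unit increments of a Poisson process and to $\xi$. For signs, apply it to $Z$ and $\xi^*$, and sum by parts.

Summing twentieth moments over $k$, we get $|W_Z-W_0|\le\Xi k^{11/10}$ on block $k$ for all $k$, with $\mathbb E\,\Xi\lesssim1$. Both functions are linear on $[0,1]$, so $|W_Z-W_0|\lesssim\Xi\,\Omega$. By (5),
$$\Big|\mathbb E\sup_{S}|\langle Z,\mathbf b(I_v)\rangle|-\mathcal E(S)\Big|\lesssim\sup_S\varepsilon .$$
This proves the upper bound. For signs, (6) and Theorem A.2 give $\varepsilon(v)\lesssim\mathbb E|\langle Z,\mathbf b(I_v)\rangle|$, which proves the reverse bound. □

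### 6.3. Linearization of the Gerber–Shiu function

The functions $g$ and $h$ are integrals over pairs $(y,z)$ with $0<z<y$, where $z=y-x$ in the case of $g(x)$. Inserting a factor $1+\chi(y,z)$ in these integrals multiplies $g$ and $h$ by $1+p_\chi$ and $1+q_\chi$, where the values of $p_\chi$ and $q_\chi$ are averages of $\chi$. Hence there are finite measures $\mu_v$, with first marginal $I_v\,\nu$, such that
$$\mathcal L[p_\chi,q_\chi](v)=\int\chi\,d\mu_v,\qquad\mathcal L[H(p_\chi),H(q_\chi)](v)\le\int H(\chi)\,d\mu_v .\tag{7}$$
The second relation is Jensen's inequality. Put $\zeta:=\rho z$ and $\beta_v:=\int\zeta\,d\mu_v$. In case (a), $\beta_v=0$.

In case (b), $\mu_v(dy,dz)=c^{-1}e^{-\rho z}m_v(y-z)\,dz\,\nu(dy)$. Since $m_v(y-z)$ is non-increasing in $z$, we have the following property.

> **(M)** Under $\mu_v$, the law of $\zeta$ given $y$ is a mixture of standard exponential laws conditioned on intervals $(0,s)$ with $s\le\rho y$.

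In particular, the conditional mean of $\zeta$ is at most $j(y):=1-\rho y/(e^{\rho y}-1)$. Recall that $f(y)=1-e^{-\rho y}$. We have $j<f$, because $\rho y>f(y)$.

**Lemma 6.3.** *In case (b):*

1. *$\nu(f^2)\le2\delta$ and $\rho\dot\kappa(\rho)\ge\delta\vee\nu(\rho yf)$.*
2. *Let $0<a\le1/2$. If a finite measure $\nu'$ satisfies $|(\nu'-\nu)(f_r)|\le a\delta$ for $r=(1\pm a)\rho$, then $|\rho'/\rho-1|\le a$.*
3. *$\nu(fF)\lesssim\sqrt{\delta T}\,|\mathbf b(F)|$ for every $F\ge0$. In particular, $\beta_v\le\nu(jI_v)\lesssim\sqrt{\delta T}\,\varepsilon(v)$.*

*Proof.* 1. We have $f^2\le2(\rho y-f)$ and $\nu(\rho y-f)\le\kappa(\rho)=\delta$. The function $\kappa$ is convex and vanishes at $0$, so $\rho\dot\kappa(\rho)\ge\delta$. Moreover, $\dot\kappa(\rho)=c-\nu(ye^{-\rho y})\ge\nu(yf)$.

2. Convexity gives $\kappa((1+a)\rho)\ge(1+a)\delta$ and $\kappa((1-a)\rho)\le(1-a)\delta$. So $cr-\nu'(f_r)$ takes the value $\delta$ between these two points.

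3. We have $f\le1$ on $B_1$. If $\nu(B_{k+1})>0$, monotonicity gives $n_{k+1}\sup_{B_{k+1}}f^2\le7T\nu(f^2\mathbf 1_{B_k})$. By the Cauchy–Schwarz inequality, $\nu(fF)\le(1+14\delta T)^{1/2}|\mathbf b(F)|$. □

**Proposition 6.4.** *Let $\eta\ge-1$ be bounded and let $|\Delta|\le1/4$, with $\Delta=0$ in case (a). Set*
$$D:=\frac{\Phi[(1+\eta)\nu,(1+\Delta)\rho]}{\phi}-1,\qquad\Lambda(v):=\nu(\eta I_v)-\Delta\beta_v,$$
$$Q:=\sup_{v\le u}\big\{\nu(H(\eta)I_v)+\Delta^2\beta_v\big\},\qquad\mathfrak m:=\|D\|\wedge\|\Lambda\| .$$
*If $Q$ and $\mathfrak m$ are below a sufficiently small absolute constant, then $\|D-\Lambda\|\lesssim Q+\mathfrak m^2$.*

*Proof.* The perturbation corresponds to $\chi=(1+\eta)e^{-\Delta\zeta}-1$. With $\Gamma:=|\Delta|\zeta e^{\zeta/4}$, we have $|e^{-\Delta\zeta}-1|\le\Gamma$ and $|e^{-\Delta\zeta}-1+\Delta\zeta|\le\Gamma^2$. Treating $|\eta|\le1$ and $|\eta|>1$ separately, we obtain
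$$|\chi-\eta+\Delta\zeta|+H(\chi)\lesssim H(\eta)(1+\Gamma)+\Gamma^2 .$$
Uniformly over the laws in (M), $\mathbb E\,\Gamma\lesssim1$ and $\mathbb E\,\Gamma^2\lesssim\Delta^2\,\mathbb E\,\zeta$. So the $\mu_v$-integral of the right-hand side is $O(Q)$.

Let $d:=\|D-\Lambda\|$. Theorem 2.1 and (7) give
$$d\lesssim Q+(\|\Lambda\|+\sqrt Q)\|D\|\le Q+(\mathfrak m+\sqrt Q)(\mathfrak m+d).$$
When $\mathfrak m+\sqrt Q$ is small, the term in $d$ is absorbed by the left-hand side. □

### 6.4. Proof of Theorem 2.3

Let $\nu'=(1+\eta')\nu\in\mathcal V$. We may assume that $\mathcal E$, and $1/(\delta T)$ in case (b), are below a small absolute constant. Apply Proposition 6.4 to $\nu'$ and $\rho'$. We have $\|D\|\le\mathcal E$, and $Q\lesssim\mathcal E$ by (5) and Lemma 6.3. Since also $|\Delta|\beta_v\lesssim\mathcal E$, it follows that
$$\sup_{v\le u}|\nu(\eta'I_v)|\lesssim\mathcal E.\tag{8}$$
The measure $\hat\nu$ has no density with respect to $\nu$. We enclose it between two measures that have one.

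**Step 1: smoothing.** The number $\Pi(t)$ of observed claims of rank at most $t$ is a Poisson process with intensity $1+\eta'$. Continue it beyond $\lambda T$ with $\eta'=0$. Let $\Pi^\circ$ be the compensated process, and let $W$ be its linear interpolation at the points $k^3$.

The oscillation of $\Pi^\circ$ on block $k$ has $L^{20}$ norm $O(k)$. So there is a variable $\Xi\ge1$, with $\mathbb E[\Xi^3]\lesssim1$, such that this oscillation is at most $\Xi k^{11/10}$ for every $k$. Consequently,
$$|\dot W|\le\Xi\varpi^{1/2},\qquad|\Pi^\circ(t)-W(t)|\le5\,\Xi\,\Omega(t)\quad\text{for }t\ge1.\tag{9}$$

Let $\Xi_0:=\sup_{0<t\le1}|\Pi^\circ(t)-W(t)|/t$. The process $\Pi$ is dominated by a Poisson process $\Pi_1$ of rate $3/2$, and $\Pi_1(t)/t$ is a reverse martingale. Hence $\mathbb P[\Xi_0>s]\lesssim1/s$.

The increments of $W$ over the blocks are independent centred Poisson variables with parameters at most $2n_k$. Adding independent centred Poisson variables raises these parameters to $2n_k$, and by Jensen's inequality this can only increase an expected supremum. Lemma 6.2, applied to two independent copies, then gives
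$$\mathbb E\sup_{v\le u}|\nu(\dot WI_v)|\lesssim\mathcal E.\tag{10}$$

**Step 2: enclosing $\hat\nu$.** Let $t_1:=(20\,\Xi)^{10/3}$ and
$$\eta^+:=(-1)\vee\big(\eta'+\dot W+5\Xi\varpi+\Xi_0\mathbf 1_{t\le1}\big),\qquad\eta^-:=\big(\eta'+\dot W-5\Xi\varpi\big)\mathbf 1_{t>t_1}-\mathbf 1_{t\le t_1}.$$
The function $V(t):=\int_0^t(1+\eta'+\dot W-5\Xi\varpi)$ satisfies $\dot V\ge\frac12-6\,\Xi t^{-3/10}$. So $V(t_1)\ge0$, and $\dot V\ge0$ beyond $t_1$. In particular, $\eta^-\ge-1$. By (9), $V\le\Pi$ on $[1,\infty)$, and for every $t\geq 0$,
$$\int_0^t(1+\eta^-)\le\Pi(t)\le\int_0^t(1+\eta^+).$$
The measures $\nu^\pm:=(1+\eta^\pm)\nu$ thus satisfy $\nu^-(F)\le\hat\nu(F)\le\nu^+(F)$ for every non-decreasing $F\ge0$.

We apply this to $F(y)=(g_y^{\hat\rho}*\hat\phi+h_y^{\hat\rho})(v)$. This function is non-decreasing in case (a). In case (b), the empirical kernel has mass $1-\delta/(c\hat\rho)<1$, so $\hat\phi$ is a tail function, and monotonicity follows as in (1). Since $\hat\nu(F)=\hat\phi(v)$, the function $\hat\phi$ is a subsolution of the equation for $\nu^+$ and a supersolution of the equation for $\nu^-$. Renewal measures are positive, so
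$$\Phi[\nu^-,\hat\rho]\le\hat\phi\le\Phi[\nu^+,\hat\rho].\tag{11}$$

The truncation in $\eta^+$ acts only on $[0,t_1]$, and on that interval $1\le400\,\Xi^2\varpi$. Therefore
$$|\eta^\pm-\eta'-\dot W|+H(\eta^\pm)\lesssim(\Xi_0+\Xi^3)\varpi.\tag{12}$$

**Step 3: conclusion.** In case (b), put $\Delta:=\hat\rho/\rho-1$. We have $f_r\le2f_{\rho'}$ for $r\le2\rho'$. Points 1 and 2 of Lemma 6.3, applied to the model $\nu'$, and Chebyshev's inequality give $\mathbb P[|\hat\rho/\rho'-1|>a]\le16/(a^2\delta T)$ for $a\le1/2$. As $|\rho'/\rho-1|\le(\delta T)^{-1/2}$, we get
$$\mathbb P[|\Delta|>a]\lesssim\frac1{a^2\delta T},\qquad0<a\le\tfrac14 .\tag{13}$$
In case (a), put $\Delta:=0$. Define
$$Y:=\big(\Xi_0+\Xi^3+\sqrt{\delta T}\,|\Delta|\big)\mathcal E+\sup_{v\le u}|\nu(\dot WI_v)| .$$
By Step 1 and (13), $\mathbb P[Y>s,\ |\Delta|\le1/4]\lesssim\mathcal E/s$ for all $s>0$.

Suppose that $|\Delta|\le1/4$. By (5), (8), (12) and Lemma 6.3, the quantities $\|\Lambda\|$ and $Q$ associated with $(\eta^\pm,\Delta)$ are $O(Y)$. If $Y$ is below a small absolute constant, Proposition 6.4 and (11) give $\ell(\hat\phi,\phi)\lesssim Y$. Since $\ell(\phi',\phi)\le\mathcal E\le Y$, also $\ell(\hat\phi,\phi')\lesssim Y$. We conclude by taking for $s$ a small multiple of $x$, and by adding the probability that $|\Delta|>1/4$. □

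### 6.5. Proof of Theorem 3.1

In case (b), changing $\nu$ also changes $\rho$. The total first-order effect is
$$J_v:=I_v-\frac{\beta_v}{\rho\dot\kappa(\rho)}f .$$
We first show that the two terms cannot cancel. In case (a), set $J_v:=I_v$. Throughout, $\sigma=(\sigma_k)$ is a sequence of independent uniform signs.

**Lemma 6.5.** *$\mathbb E\sup_{v\in S}|\langle\sigma,\mathbf b(J_v)\rangle|\gtrsim\mathcal E(S)$.*

*Proof.* Case (a) is Lemma 6.2, so consider case (b).

First, $J_v\ge0$ $\nu$-almost everywhere. Indeed, let $E$ be a Borel set and replace $\nu$ by $(1-\alpha\mathbf 1_E)\nu$. This deletes claims, so it delays ruin and decreases $\phi$. As $\alpha\downarrow0$, the implicit function theorem shows that the relative change of $\rho$ is $-\alpha\nu(f\mathbf 1_E)/(\rho\dot\kappa(\rho))+o(\alpha)$. By Proposition 6.4, the relative change of $\phi(v)$ is $-\alpha\nu(J_v\mathbf 1_E)+o(\alpha)$. Hence $\nu(J_v\mathbf 1_E)\ge0$.

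Next, we show that $\nu(fJ_v)\gtrsim\beta_v$. Let $E:=\{\rho y>4\}$. Point 1 of Lemma 6.3 gives $\nu(f^2)\le\rho\dot\kappa(\rho)$ and $\nu(f^2\mathbf 1_E)\le\rho\dot\kappa(\rho)/4$. Since $\nu(jI_v)\ge\beta_v$, there are two cases.

- If $\nu(jI_v\mathbf 1_E)\ge\beta_v/2$, then $\nu(fJ_v)\ge\nu(fJ_v\mathbf 1_E)\ge\beta_v/2-\beta_v/4$.
- Otherwise, $\nu(jI_v\mathbf 1_{E^c})\ge\beta_v/2$. The ratio $f/j$ is a continuous function of $\rho y$, larger than $1$, with limit $2$ at $0$. So $f\ge(1+c_1)j$ on $E^c$ for an absolute $c_1>0$. Then $\nu(fJ_v)\ge\nu(fI_v)-\beta_v\ge c_1\beta_v/2$.

By point 3 of Lemma 6.3, $\beta_v\lesssim\sqrt{\delta T}\,|\mathbf b(J_v)|$. Since $|\mathbf b(f)|\le\sqrt{2\delta/T}$ and $\rho\dot\kappa(\rho)\ge\delta$, it follows that
$$\mathbb E\sup_S|\langle\sigma,\mathbf b(I_v-J_v)\rangle|\lesssim\sup_S|\mathbf b(J_v)|\lesssim\mathbb E\sup_S|\langle\sigma,\mathbf b(J_v)\rangle| .$$
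The triangle inequality and Lemma 6.2 complete the proof. □

*Proof of Theorem 3.1.* We use a hypercube of alternatives, in the manner of Assouad (1983), shifted so as to preserve the safety loading.

**Step 1: the alternatives.** Let $\mathbf d:=\mathbf b(y)/|\mathbf b(y)|$. We will choose a large absolute constant $A\geq 1$, and then a small absolute constant $\alpha_0$. Set
$$\alpha:=\alpha_0\frac{\mathcal E(S)}{\mathcal E+\mathcal E^2},\qquad\eta_\sigma:=\alpha\sum_k\frac{\sigma_k-Ad_k}{\sqrt{n_k}}\mathbf 1_{B_k},\qquad\nu_\sigma:=(1+\eta_\sigma)\nu .$$
Then $\alpha(1+\mathcal E)\le\alpha_0$, $|\eta_\sigma|\le2\alpha A(1\vee t)^{-1/3}$, and $\nu(\eta_\sigma F)=\alpha\langle\sigma-A\mathbf d,\mathbf b(F)\rangle$.

Call $\sigma$ *good* if $\langle\sigma,\mathbf d\rangle\le A$, if $\sup_{v\le u}|\langle\sigma,\mathbf b(I_v)\rangle|\le A\mathcal E$, and, in case (b), if
$$\sup_{\rho/2\le r\le2\rho}\Big(|\langle\sigma,\mathbf b(f_r)\rangle|+\rho\,|\langle\sigma,\mathbf b(\partial_rf_r)\rangle|\Big)\le A\sqrt{\delta/T}.$$
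On this range of $r$, the functions $f_r$, $\rho\,\partial_rf_r$ and $\rho^2\partial_r^2f_r$ are $O(f)$. Bounding each supremum by the value at $\rho$ plus the integral of the absolute derivative, we see that the left-hand side has expectation $O(\sqrt{\delta/T})$. By Lemma 6.2 and Markov's inequality, $\sigma$ is good with probability $1-O(1/A)$.

**Step 2: linearization.** Let $\sigma$ be good. Then $\theta_\sigma\le\theta<1$. Moreover, uniformly in $v\le u$,
$$|\nu(\eta_\sigma I_v)|\lesssim\alpha A\mathcal E,\qquad\nu(\eta_\sigma^2I_v)\lesssim\alpha^2A^2\mathcal E .$$

In case (b), point 2 of Lemma 6.3 shows that $\Delta:=\rho_\sigma/\rho-1$ is $O(\alpha A/\sqrt{\delta T})$. Expand the equation $\kappa(\rho_\sigma)-\kappa(\rho)=\nu(\eta_\sigma f_{\rho_\sigma})$ around $\rho$. On $[\rho/2,2\rho]$ we have $\rho^2\ddot\kappa\lesssim\nu(f^2)\le2\delta$ and $\rho|\nu(\eta_\sigma\partial_rf_r)|\lesssim\alpha A\sqrt{\delta/T}$. Hence
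$$\Delta=\frac{\nu(\eta_\sigma f)}{\rho\dot\kappa(\rho)}+O\Big(\frac{\alpha^2A^2}{\delta T}\Big).$$

In both cases, Proposition 6.4 and the bound $\beta_v\lesssim\sqrt{\delta T}\,\mathcal E$ show that $D_\sigma:=\phi_\sigma/\phi-1$ satisfies $\|D_\sigma\|\lesssim\alpha A\mathcal E$. They also show that $D_\sigma(v)$ differs from $\nu(\eta_\sigma J_v)$ by $O(\alpha^2A^2(\mathcal E+\mathcal E^2))$. In other words,
$$D_\sigma(v)=\alpha\langle\sigma-A\mathbf d,\mathbf b(J_v)\rangle+O\big(\alpha_0A^2\,\alpha\,\mathcal E(S)\big).\tag{14}$$
For small $\alpha_0$, we conclude that $\nu_\sigma\in\mathcal V$ and $\|D_\sigma\|\le1$.

**Step 3: indistinguishable pairs.** Draw $\sigma$, and then the data under $\nu_\sigma$. The counts of claims in the blocks are independent and form a sufficient statistic. For the two values of $\sigma_k$, the count in $B_k$ has Poisson laws whose means have square roots at distance at most $\sqrt2\alpha$. Their Hellinger affinity is at least $e^{-\alpha^2}$, so their total variation distance is at most $\sqrt2\alpha\le1/2$.

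The two laws therefore share a component of mass $1/2$. We can generate the data by tossing independent fair coins $e_k\in\{0,1\}$, and drawing the $k$-th count from the common component when $e_k=1$. Let $\sigma'$ be obtained from $\sigma$ by reversing the signs for which $e_k=1$. Then $(\sigma,\text{data})$ and $(\sigma',\text{data})$ have the same law.

By Lemma 6.5, Theorem A.2 and the Paley–Zygmund inequality, $\sup_S|\langle\sigma,\mathbf b(J_v)\rangle|\gtrsim\mathcal E(S)$ with probability bounded below. This supremum is at most the sum of
$$Y:=\sup_{v\in S}\Big|\sum_ke_k\sigma_kb_k(J_v)\Big|$$
and of a variable with the same law as $Y$. So $\mathbb P[Y\ge c_2\mathcal E(S)]\ge4c_2$ for an absolute $c_2>0$.

Choose $A$ so that $\sigma$ is good with probability at least $1-c_2$. Then, with probability at least $2c_2$, both $\sigma$ and $\sigma'$ are good and $Y\ge c_2\mathcal E(S)$. On this event, if $\alpha_0$ is small enough, (14) gives
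$$\sup_S|D_\sigma-D_{\sigma'}|\ge c_2\,\alpha\,\mathcal E(S).$$

If $\ell_S(\tilde\phi,\phi_\sigma)$ and $\ell_S(\tilde\phi,\phi_{\sigma'})$ are both at most $x$, then $|D_\sigma-D_{\sigma'}|\le4x$ on $S$. For $x=c_2\alpha\mathcal E(S)/5$, one of the two errors must therefore exceed $x$ on this event. By equality in law, $\mathbb P[\sigma\text{ good},\ \ell_S(\tilde\phi,\phi_\sigma)>x]\ge c_2$. So for some good $\sigma$, the error exceeds $x$ with $\mathbb P_{\nu_\sigma}$-probability at least $c_2$. □

### 6.6. Proofs of Section 4

Write $\mathbb G(F):=\sum_k\xi_k\nu(F\mathbf 1_{C_k})$. This is a centred Gaussian variable with standard deviation $\|F\|_T$. Let $M'$ be an independent copy of $M$.

*Proof of Theorem 4.1.* By (1),
$$c(1-\theta)\phi(v)I_v(y)=\int_0^y\mathbb P[M\le v<M+M'+x]\,dx .$$
The integrand is at least $(1-\phi(v))\phi(v)$, which gives the lower bound.

The right-hand side is the difference of $y\,\mathbb P[M\le v]$ and $\int_0^y\mathbb P[M+M'+x\le v]\,dx$. Let $F_v$ denote either function. It is non-negative, non-decreasing in $v$, and at most $y(1-\phi(u))$. For $v\le v'$ we therefore have
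$$\|F_{v'}-F_v\|_T^2\le\|F_{v'}\|_T^2-\|F_v\|_T^2 .$$
Adjoin the zero function to the family. The Sudakov–Fernique inequality compares $\mathbb G(F_v)$ with a Brownian motion at time $\|F_v\|_T^2$, and gives $\mathbb E\sup_{v\le u}|\mathbb G(F_v)|\lesssim\|F_u\|_T$. Since $\phi(v)\ge\phi(u)$, the upper bound follows. □

*Proof of Theorem 4.2.* Constants may now depend on the model. The definitions of $\gamma$ and $\rho$ show that $e^{\gamma x}g(x)$ is a probability density with finite mean. Its renewal measure is $R_\gamma(ds)=e^{\gamma s}R(ds)$. If $O_v$ is the overshoot above $v$ of the corresponding renewal process, then $e^{\gamma v}\phi(v)=\mathbb E[e^{-\gamma O_v}]$. By Theorem A.3,
$$1\lesssim e^{\gamma v}\phi(v)\le1,\qquad R_\gamma([s,s+1])\lesssim1,\qquad R_\gamma([0,s])\gtrsim1+s\qquad(v,s\ge0).\tag{15}$$

Let $G_y(s):=c^{-1}\int_0^ye^{-\rho(y-x)}\phi(s-x)\,dx$, so that $\phi(v)I_v(y)=R*G_y(v)$. Almost everywhere,
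$$\dot G_y(s)=c^{-1}\big(e^{-\rho y}\phi(s)-\phi(s-y)\big)+\rho G_y(s).$$
Since $\phi(s)\le e^{-\gamma s}$ for all real $s$, both $G_y(s)$ and $\dot G_y(s)$ are $O(e^{\gamma(y-s)})$. The process $Z(s):=e^{\gamma s}\mathbb G(y\mapsto G_y(s))$ and its derivative thus have standard deviation $O(r_T)$. Hence $\mathbb E\sup_{[n,n+1]}|Z|\lesssim r_T$ for every integer $n\ge0$. By (15),
$$\mathcal E=\mathbb E\sup_{v\le u}\frac{|R_\gamma*Z(v)|}{e^{\gamma v}\phi(v)}\lesssim\sum_{0\le n\le u}\mathbb E\sup_{[n,n+1]}|Z|\lesssim(1+u)r_T .$$

Conversely, restrict the integral defining $m_u$ to $s\le u/2$. By (15) and monotonicity, $m_u(x)\gtrsim(1+u)e^{\gamma(x\wedge u/2)}$. Thus
$$I_u(y)\gtrsim(1+u)(y\wedge1)e^{\gamma(y\wedge u/2)} .$$
By (2), $\varepsilon(u)\gtrsim(1+u)/\sqrt T$. When $\nu(e^{2\gamma y})<\infty$, (2) also gives $r_T\lesssim T^{-1/2}$, which proves point 2.

In general, $e^{\gamma y}\le e^\gamma+(y\wedge1)e^{\gamma(y\wedge u/2)}+e^{\gamma y}\mathbf 1_{y>u/2}$, so that
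$$(1+u)r_T\lesssim\varepsilon(u)+(1+u)\,\nu(e^{\gamma y}\mathbf 1_{y>u/2}).$$
The last term tends to zero as $u\to\infty$, because $\nu(ye^{\gamma y})<\infty$. This proves point 1.

For point 3, a smaller premium rate has an exponent $\gamma'\in(0,\gamma]$. The laws with densities proportional to $e^{\gamma'x}\bar\nu(x)$ increase stochastically with $\gamma'\in[0,\gamma]$, and the largest has a finite second moment. By Theorem A.3 and Jensen's inequality, the bounds (15) for $\gamma'$ hold uniformly. The functions $G_y(s)$ and $\dot G_y(s)$ are uniformly $O(e^{\gamma y-\gamma's})$. Both halves of the proof of point 2 therefore apply with uniform constants. □

*Proof of Theorem 4.4.* Let $F(y):=h_y(u)$. By Theorem A.4, $\phi\asymp h$, and
$$\nu(I_v)=\frac{R*\phi(v)}{\phi(v)}\lesssim\frac{\mathbb P[M+M'>v]}{\mathbb P[M>v]}\lesssim1 .$$
Since $I_u\ge F/\phi(u)$, we have $\varepsilon(u)\gtrsim\|F\|_T/h(u)$. The function $F$ is carried by the first $\lceil n\rceil$ cells and $\nu(F)=h(u)$, so $\|F\|_T/h(u)\ge\lceil n\rceil^{-1/2}$.

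For the upper bound, let $v\le u$. On $(v,\infty)$, the function $m_v$ equals its maximum $\bar m_v:=R([0,v])/\phi(v)$. Formula (1) gives
$$I_v(y)=I_v(y\wedge u)+a_vF(y),\qquad a_v:=\bar m_v-c\rho I_v(u)\in[0,\bar m_u].$$
As $\bar m_u\lesssim1/h(u)$, the second term contributes $O(\|F\|_T/h(u))$ to $\mathcal E$.

The first term is constant on the ranks below $n$, so its measure $\pi$ in (4) is carried by $[n,\lambda T]$. With $W_0$ as in the proof of Lemma 6.2,
$$|\mathbb G(I_v(\cdot\wedge u))|\le\nu(I_v)\sup_{s\ge n}\frac{|W_0(s)|}{s}.$$
By Doob's inequality for the reverse martingale $W_0(k)/k$, this supremum has expectation $O(\lceil n\rceil^{-1/2})$. That is $O(\|F\|_T/h(u))$ by the first part of the proof. □

## Appendix A: Miscellaneous results

**Theorem A.1** (Komlós, Major and Tusnády, 1976). *Consider a law with mean $0$, variance $1$ and a moment generating function finite near $0$. An i.i.d. sequence $(Z_i)$ with this law can be coupled with i.i.d. standard Gaussian variables $(\xi_i)$ so that, for all $n\ge1$ and $x>0$,*
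$$\mathbb P\Big[\max_{k\le n}\Big|\sum_{i\le k}(Z_i-\xi_i)\Big|>C\log n+x\Big]\le Ce^{-x/C},$$
*where $C$ depends only on the law.*

**Theorem A.2** (Khintchine–Kahane; see Ledoux and Talagrand, 1991). *For finitely many vectors $x_k$ of a normed space and independent uniform signs $\sigma_k$, we have $\mathbb E\|\sum\sigma_kx_k\|^2\lesssim(\mathbb E\|\sum\sigma_kx_k\|)^2$.*

**Theorem A.3** (renewal theory; the last bound is due to Lorden, 1970). *Let $U$ be the renewal measure of positive steps with a density, finite mean $m_1$ and second moment $m_2\le\infty$. Then $U([s,s+1])\le U([0,1])$ and $U([0,s])\ge1\vee(s/m_1)$. The overshoots $(O_v)_{v\ge0}$ are tight, and $\mathbb E[O_v]\le m_2/m_1$.*

**Theorem A.4** (Embrechts, Goldie and Veraverbeke, 1979). *A compound geometric law with subexponential summands is subexponential, and its tail is asymptotic to a positive multiple of the tail of one summand.*
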